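# Deep DiaBlo: Diagonal Blocks Are Sufficient Without Low Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

DiaBlo fine-tunes a model by training only the $N$ diagonal blocks of each weight matrix. Its least squares guarantee concerns one layer of width $m$ and requires inputs of rank at most $m/N$. We show that depth can replace this low-rank assumption. Define the *cut rank* of a frozen layer as the least rank of a submatrix joining some of its blocks to the others. We prove that DiaBlo matches full fine-tuning of a deep linear network on generic inputs of rank $r$ whenever the cut ranks of all layers but the last sum to at least $r$. The frozen weights may be singular, sparse, shared or quantized. With maximal cut rank, $N+1$ layers reach a generic real matrix and $2N+2$ layers reach every real matrix. Fewer than $N$ layers never suffice, and $N$ layers can fail when the block size is odd. For generic targets, the construction trains $m^2+1$ numbers, whereas LoRA needs $2m^2$. The result extends to ReLU networks with trainable biases.

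## 1 Introduction

Parameter-efficient fine-tuning (PEFT) adapts a pretrained model while keeping most of its weights fixed. Low-Rank Adaptation (LoRA) (Hu et al., 2022) adds a low-rank matrix to each layer. DiaBlo (Gurses et al., 2026) adds a block-diagonal matrix with $N$ blocks of size $d=m/N$, and comes close to full fine-tuning (FT) on many benchmarks.

Gurses et al. explain this through low rank. Their Theorem 1 shows that one adapted linear layer attains the full least squares optimum on generic inputs of rank at most $d$. A parameter count shows that one layer can do no better. For $m=4096$ and $N=64$, the guarantee therefore stops at rank $64$. However, DiaBlo is applied to many layers at once, which raises a question:

> If one layer of diagonal blocks fits $d$ input directions, do $L$ layers fit $Ld$ directions?

Three obstacles arise. First, an update never connects two blocks, so all communication between blocks must pass through frozen weights that we cannot choose. Second, an update that fits $d$ directions also disturbs the others. Third, the fitting equations are polynomial, and having as many unknowns as equations does not guarantee a real solution.

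In this work, we show that the answer is yes, at the price of one extra layer and under an explicit rank condition on the frozen weights. We make four contributions.

- **Depth Replaces Low Rank.** The cut ranks of successive layers add up to a guaranteed fitting capacity (Theorem 1). The frozen weights need not be generic, and even random signs have maximal cut rank with overwhelming probability.
- **Every Target.** With maximal cut rank, $2N+2$ layers reach every real matrix. If one designated layer is generic, $N+3$ layers suffice (Theorem 2).
- **Lower Bounds.** With maximal cut rank, the depth in Theorem 1 is optimal to within one layer. For every $N\ge2$ and odd $d$, that layer cannot be removed (Theorem 3).
- **ReLU Networks.** DiaBlo with trainable biases reproduces a generic dense ReLU network while training only one more weight parameter than the target has (Theorem 4).

## 2 Background and Related Works

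The closest result on depth is due to Zeng and Lee (2024). Under a nonsingularity assumption, they show that rank-$\rho$ LoRA on $L$ linear layers reaches a target once $\rho L\ge m$. They extend this to ReLU networks, using about twice as many trainable weights as the target has. Their proof assigns one low-rank piece of the error to each layer. It relies on rank being preserved under multiplication by invertible neighboring layers, a property that block-diagonal structure lacks.

Giannou et al. (2023) reconstruct a target by tuning the normalization layers of a random network. They need either width $m^2$ or skip connections that feed a new part of the input to each layer. We use their device of linearizing ReLUs with large biases. Chen et al. (2026) study deep diagonal-plus-low-rank networks, in which the off-diagonal part can be chosen. Guan et al. (2026) observe that the support of a block-diagonal update is disconnected and propose permuting it. Our results show that, for expressivity, the frozen weights can supply the missing connections.

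In matrix theory, Ye and Lim (2016) and Huhtanen and Perämäki (2015) factor complex matrices into Toeplitz factors, or into circulant and diagonal factors. Friedland (1977) assigns the spectrum of a complex matrix by changing its diagonal. Here the whole product is assigned, the field is real, and the off-diagonal blocks of all factors are prescribed.

Two ideas have precedents in control theory. Connectivity and rank conditions across cuts govern decentralized feedback (Anderson and Clements, 1981; Anderson and Moore, 1981). Real solutions of pole placement problems can be found by perturbing a degenerate solution (Wang, 1992; Rosenthal et al., 1995). Our degenerate solution has product zero. The differential of the product is not onto there in general, so we perturb at a different scale in each layer.

## 3 Methodology

### 3.1 Finetuning Diagonal Blocks Across Layers

**Setting.** Let $N\ge2$ and $m=Nd$. Let $\mathcal D$ be the space of real block-diagonal matrices with $N$ blocks of size $d\times d$. For frozen weights $W_1,\dots,W_L\in\mathbb R^{m\times m}$, DiaBlo reaches the set
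$$
\mathcal R=\{(W_1+D_1)\cdots(W_L+D_L):D_l\in\mathcal D\}.
$$
Full FT minimizes $\|Y-XT\|_F^2$ over all $T\in\mathbb R^{m\times m}$, and DiaBlo minimizes it over $T\in\mathcal R$.

Let $r=\operatorname{rank}X$. Projecting both $X$ and $Y$ onto the column space of $X$ changes the loss by a constant. We therefore assume that $X,Y\in\mathbb R^{r\times m}$, with $X$ of full row rank $r\le m$. DiaBlo attains the full FT optimum exactly when $XT=Y$ for some $T\in\mathcal R$. We then call $(X,Y)$ *solvable*.

A property is *generic* if it holds outside the zero set of a nonzero polynomial. The sets we consider are semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic property that holds on a dense subset of a real vector space is generic (Bochnak et al., 1998).

**Cut Rank.** For $\mathcal I\subset\{1,\dots,N\}$, let $W[\mathcal I,\mathcal I^c]$ consist of the block rows in $\mathcal I$ and the block columns outside $\mathcal I$. Define
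$$
\kappa(W)=\min_{\emptyset\ne\mathcal I\subsetneq\{1,\dots,N\}}\operatorname{rank}W[\mathcal I,\mathcal I^c].
$$
Then $0\le\kappa(W)\le d$, and DiaBlo updates do not change $\kappa(W)$. We call $W$ *well connected* if $\kappa(W)=d$. This holds, for example, when the blocks $W_{12},W_{23},\dots,W_{N1}$ are invertible.

**Construction.** Split the rows of $X$ into groups, one for each layer but the last. First, each layer sends its own group to zero. The cut rank ensures that the resulting kernels can be put in general position. Next, each layer is perturbed so that a small signal from its group survives, with earlier groups much smaller than later ones. Under this separation of scales, the fitting equations become linear in the limit. Finally, a diagonal update in the last layer restores each group to its correct size.

### 3.2 Theoretical Analysis

**DiaBlo Attains the Full FT Optimum.** Our main result says that cut ranks add.

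**Theorem 1.** *Suppose that*
$$
\kappa(W_1)+\dots+\kappa(W_{L-1})\ge r.
$$
*For every $Y\in\mathbb R^{r\times m}$, the pair $(X,Y)$ is solvable for generic $X$. One may take $D_L=\operatorname{diag}(t^{a_1},\dots,t^{a_m})$ for any sufficiently large $t$, with exponents independent of $X$. In particular, if the sum is at least $m$, then a generic real matrix belongs to $\mathcal R$.*

Appendix A.1 contains the proof. With well connected layers, depth $\lceil r/d\rceil+1$ suffices. At depth $N+1$, the set $\mathcal R$ is dense, so DiaBlo and full FT have the same infimum for every continuous loss of the product.

Additional layers remove the exceptional data.

**Theorem 2.**

*(a) If $\sum_{l=1}^{h-1}\kappa(W_l)\ge m$ and $\sum_{l=h+1}^{L-1}\kappa(W_l)\ge m$ for some $h$, then $\mathcal R=\mathbb R^{m\times m}$.*

*(b) Fix $W_3,\dots,W_{L-1}$ with $\sum_{l=3}^{L-1}\kappa(W_l)\ge r$. For generic $W_2$ and arbitrary $W_1,W_L$, every pair $(X,Y)$ with $\operatorname{rank}X=r$ is solvable.*

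The proof is in Appendix A.2.

**Necessity of Depth and Cut Rank.** The next theorem gives three obstructions.

**Theorem 3.**

*(a) If $Ld<r$, then for all frozen weights and every $X$, the targets $Y$ with $(X,Y)$ solvable have measure zero.*

*(b) Every $T\in\mathcal R$ satisfies $\operatorname{rank}T[\mathcal I,\mathcal I^c]\le\sum_l\operatorname{rank}W_l[\mathcal I,\mathcal I^c]$ for every $\mathcal I$.*

*(c) For every $N\ge2$ and odd $d$, there are $N$ well connected layers for which $\mathcal R$ misses a nonempty open set.*

The proof is in Appendix A.3. For odd $d$, it follows that $N+1$ is exactly the least depth at which every well connected network reaches a generic real matrix. For even $d$, this depth is $N$ or $N+1$, and we do not determine which.

**Comparison with LoRA.** By telescoping, LoRA updates of ranks $\rho_1,\dots,\rho_L$ change the product by a matrix of rank at most $\sum_l\rho_l$ (Zeng and Lee, 2024). For generic $Y$, the residual $Y-XW_1\cdots W_L$ has rank $r$. Standard LoRA, which trains both factors, therefore needs at least $2mr$ parameters at any depth.

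With well connected layers, Theorem 1 trains $md\lceil r/d\rceil+1$ parameters, which is $mr+1$ when $d$ divides $r$. The factor of two that Gurses et al. found at rank $d$ thus persists up to full rank.

**Nonlinear Networks.** Consider networks of width $m$ with a ReLU after every affine layer except the last. As in Zeng and Lee (2024), the biases are trainable.

**Theorem 4.** *Let $L=\bar LN+1$, and let $W_1,\dots,W_{L-1}$ be well connected. Let $g$ be a network of depth $\bar L$ with generic weight matrices and arbitrary biases, and let $\Omega\subset\mathbb R^m$ be bounded. There are updates $D_l\in\mathcal D$ and biases for which the adapted network equals $g$ on $\Omega$. The last update has the form $\operatorname{diag}(t^NI_d,\dots,tI_d)$.*

The proof is in Appendix A.4. Apart from biases, the adapted network trains $\bar Lm^2+1$ numbers, and the target has $\bar Lm^2$ weights. By continuity, every target of depth $\bar L$ can be approximated uniformly on $\Omega$.

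## 4 Examples

### 4.1 Quantized Frozen Weights

A theorem about generic weights need not apply to weights on a fixed grid. The cut rank condition does apply.

**Proposition 5.** *Suppose that the entries of $W$ are independent and that each takes any given value with probability at most $1/2$. Then $\Pr[\kappa(W)<d]\le2^{N+d-m/2}$.*

The proof is in Appendix A.5. For $m=4096$ and $N=64$, the bound is $2^{-1920}$. With overwhelming probability, DiaBlo on $65$ layers of frozen random signs reaches a generic real matrix, and on $130$ such layers it reaches every real matrix. The updates themselves are real-valued.

### 4.2 Shared and Weakly Connected Weights

Suppose that every frozen layer equals $W$. Theorems 2(a) and 3(b) show that DiaBlo reaches every matrix at some depth if and only if $\kappa(W)\ge1$. Equivalently, the directed graph of nonzero off-diagonal blocks must be strongly connected. Depth $2\lceil m/\kappa(W)\rceil+2$ then suffices.

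The dependence on $\kappa$ has the correct order in the worst case. Let $N$ be even, and let $W$ have a block of rank $k$ in each position $(i,i+1\bmod N)$ and zeros elsewhere. Then $\kappa(W)=k$. Cutting the cycle in half shows that generic targets require $L\ge m/(2k)$, while Theorem 1 gives $L=\lceil m/k\rceil+1$.

### 4.3 Parameter Efficiency

Table 1 collects the guarantees for inputs of full rank.

*Table 1: Cost of reaching a real $m\times m$ target.*

| Method | Frozen weights | Targets | Depth | Trained parameters |
|---|---|---|---|---|
| LoRA of rank $\rho$ (Zeng and Lee) | nonsingular | generic | $\lceil m/\rho\rceil$ | at least $2m^2$ |
| DiaBlo, Theorem 1 | well connected | generic | $N+1$ | $m^2+1$ |
| DiaBlo, Theorem 2(a) | well connected | all | $2N+2$ | at most $2m^2+2m$ |
| DiaBlo, Theorem 2(b) | well connected, $W_2$ generic | all | $N+3$ | at most $m^2+2m$ |

## 5 Conclusion

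Diagonal blocks are sufficient without a low-rank assumption, provided that the network is deep enough and its frozen weights connect the blocks. Each layer contributes at least its cut rank, and well connected networks meet the parameter-counting bound to within one layer.

These results concern expressivity. The scale $t$ may be very large, and we do not show that gradient descent finds the solutions. Bounds on the size of the updates, the case of depth $N$ with even $d$, and attention layers remain open.

## References

- B. D. O. Anderson and D. J. Clements. Algebraic characterization of fixed modes in decentralized control. *Automatica* 17, 1981.
- B. D. O. Anderson and J. B. Moore. Time-varying feedback laws for decentralized control. *IEEE Trans. Automat. Control* 26, 1981.
- J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- Y. Chen, A. Li, J. Kim and J. Lavaei. Structural correspondence and universal approximation in diagonal plus low-rank neural networks. arXiv:2605.05659, 2026.
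- S. Friedland. Inverse eigenvalue problems. *Linear Algebra Appl.* 17, 1977.
- A. Giannou, S. Rajput and D. Papailiopoulos. The expressive power of tuning only the normalization layers. *COLT*, 2023.
- X. Guan et al. Breaking information islands in sparse tuning via small-world connectivity. arXiv:2610.41665, 2026.
- S. Gurses, A. Zhang, Y. Deng, X. Dong, X. Li, N. Wang, P. Yin and Z. Yang. DiaBlo: Diagonal blocks are sufficient for finetuning. *ICLR*, 2026. arXiv:2506.03230.
- D. J. Hartfiel and R. Loewy. A determinantal version of the Frobenius–König theorem. *Linear Multilinear Algebra* 16, 1984.
- E. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.
- M. Huhtanen and A. Perämäki. Factoring matrices into the product of circulant and diagonal matrices. *J. Fourier Anal. Appl.* 21, 2015.
- K. Murota. *Matrices and Matroids for Systems Analysis*. Springer, 2000.
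- A. M. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory Ser. A* 47, 1988.
- J. Rosenthal, J. M. Schumacher and J. C. Willems. Generic eigenvalue assignment by memoryless real output feedback. *Systems Control Lett.* 26, 1995.
- X. Wang. Pole placement by static output feedback. *J. Math. Systems Estim. Control* 2, 1992.
- K. Ye and L.-H. Lim. Every matrix is a product of Toeplitz matrices. *Found. Comput. Math.* 16, 2016.
- Y. Zeng and K. Lee. The expressive power of low-rank adaptation. *ICLR*, 2024.

## A Appendix: Proofs

### A.1 Proof of Theorem 1

Let $0\le k\le d$, with empty matrices allowed when $k=0$. Call $V\in\mathbb R^{k\times m}$ *spread* if each of its column blocks $V^{(1)},\dots,V^{(N)}$ has rank $k$. Call an $m\times k$ matrix spread if its transpose is spread. For spread $V$ and $R\in\mathbb R^{k\times m}$, put
$$
\Delta(V,R)=\operatorname{diag}\big((V^{(1)})^\dagger R^{(1)},\dots,(V^{(N)})^\dagger R^{(N)}\big)\in\mathcal D,
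$$
where $\dagger$ is the pseudoinverse. This is the one-layer solution of Gurses et al. It is rational in $V$, linear in $R$, and satisfies $V\Delta(V,R)=R$.

We use the following rank formula (Hartfiel and Loewy, 1984; Murota, 2000, Section 4.2). Suppose that the entries of a $p\times q$ matrix $A$ are real constants or distinct indeterminates. Its generic rank is
$$
\min_{\alpha,\beta}\big\{(p-|\alpha|)+(q-|\beta|)+\operatorname{rank}A[\alpha,\beta]\big\},\tag{1}
$$
where the minimum is over row sets $\alpha$ and column sets $\beta$ such that $A[\alpha,\beta]$ contains only constants.

We need three lemmas. The first is the only place where the cut rank enters.

**Lemma 1.** *Let $0\le k\le\kappa(W)$. A generic $V\in\mathbb R^{k\times m}$ is spread and admits a matrix $M\in W+\mathcal D$ of rank $m-k$ such that $VM=0$ and the right kernel of $M$ has a spread basis.*

*Proof.* For $k=0$, take any invertible $M\in W+\mathcal D$. Assume $k\ge1$.

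*Step 1: some invertible $M_0\in W+\mathcal D$ has all blocks of $M_0^{-1}$ of rank at least $k$.* Fix $i\ne j$. Regard the entries in the diagonal blocks of $M\in W+\mathcal D$ as indeterminates. Let $A$ be $M$ with block row $i$ and block column $j$ deleted.

If $A[\alpha,\beta]$ is constant, then no block meets both $\alpha$ and $\beta$. Let $\mathcal I$ consist of $j$ and the blocks meeting $\alpha$. Then $i\notin\mathcal I$, and $A[\alpha,\beta]$ is obtained from $W[\mathcal I,\mathcal I^c]$ by deleting $m-|\alpha|-|\beta|$ rows and columns in total. Hence
$$
\operatorname{rank}A[\alpha,\beta]\ge k-(m-|\alpha|-|\beta|).
$$
By (1), the generic rank of $A$ is at least $m-2d+k$, so its nullity is at most $d-k$.

For invertible $M$, the kernel of $A$ consists of the column vectors $x$ that vanish on block $j$ and have $Mx$ supported on block $i$. The map $x\mapsto Mx$ identifies this space with $\ker(M^{-1})_{ji}$. Thus $(M^{-1})_{ji}$ generically has rank at least $k$. The diagonal blocks of $M^{-1}$ are generically invertible, since they are invertible for $M=W+uI$ with $u$ large. Choose $M_0$ satisfying all these conditions.

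*Step 2: one matrix with both kernels spread.* Take generic $P\in\mathbb R^{m\times k}$ and $Q\in\mathbb R^{k\times m}$ supported on the first block. By Step 1, the matrices $H_*=M_0^{-1}P$ and $V_*=QM_0^{-1}$ are spread, and $C=QM_0^{-1}P$ is invertible. The matrix
$$
M_*=M_0-PC^{-1}Q\in W+\mathcal D
$$
satisfies $V_*M_*=0$ and $M_*H_*=0$. It differs from $M_0$ by rank $k$, so its rank is exactly $m-k$.

*Step 3: generic $V$.* For spread $V$, put $M(V)=M_*-\Delta(V,VM_*)$. Then $VM(V)=0$ and $M(V_*)=M_*$. Consider the conditions that $\operatorname{rank}M(V)\ge m-k$ and that deleting any one block column of $M(V)$ leaves independent columns. They are nonvanishing conditions on minors that are rational in $V$. They hold at $V_*$, and hence generically. The second condition says that no nonzero vector in the right kernel vanishes on a block, so any basis of that kernel is spread. ∎

Now fix $W_1,\dots,W_n$ and integers $0\le k_j\le\kappa(W_j)$ with sum $r$. Put $q_j=k_{j+1}+\dots+k_n$. Split every $r\times m$ matrix $X$ into consecutive row groups $X_1,\dots,X_n$ of sizes $k_1,\dots,k_n$, and write $X_{>j}$ for its last $q_j$ rows.

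An *elimination* of $X$ is a sequence $M_j\in W_j+\mathcal D$ such that, for each $j$,
$$
V_j=X_jM_1\cdots M_{j-1}\ \text{ is spread},\qquad V_jM_j=0.
$$
Put $B_j=M_{j+1}\cdots M_n$, with $B_n=I$. The elimination is *regular* if the right kernel of each $B_j$ has a basis $K_j\in\mathbb R^{m\times q_j}$ whose maximal minors are all nonzero.

**Lemma 2.** *A generic $X\in\mathbb R^{r\times m}$ has a regular elimination.*

*Proof.* For $0\le l\le n$, let $\mathcal S_l$ be the set of pairs $(X,K)$ such that $X\in\mathbb R^{q_l\times m}$ has full row rank, $K\in\mathbb R^{m\times(r-q_l)}$ has full column rank, and $XK=0$.

Given $(X,K)\in\mathcal S_{l-1}$ and $(X',K')\in\mathcal S_l$, write $X=\binom VU$ and $K'=(G\ \ H)$, where $V$ has $k_l$ rows and $H$ has $k_l$ columns. A *step* from $(X,K)$ to $(X',K')$ is a matrix $M\in W_l+\mathcal D$ of rank $m-k_l$ such that $V,H$ are spread and
$$
VM=0,\qquad UM=X',\qquad MG=K,\qquad MH=0.\tag{2}
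$$

*(i) Starting points of steps are dense in $\mathcal S_{l-1}$.* Replace $(X,K)$ by $(XA,A^{-1}K)$ with $A$ close to $I$. Since $A\mapsto VA$ is onto, we can arrange that Lemma 1 applies to $V$. Take the resulting $M$ and a spread basis $H$ of its right kernel.

The left kernel of $M$ is the row space of $V$. Therefore $X'=UM$ has full row rank, and $VK=0$ gives $K=MG$ for some $G$. The matrix $K'=(G\ \ H)$ has full column rank because $K$ and $H$ do. Finally, $X'K'=(UK\ \ 0)=0$.

*(ii) Every point of $\mathcal S_l$ near the end of a step is the end of a step with a nearby start.* Let $(\tilde X',(\tilde G\ \ \tilde H))\in\mathcal S_l$ tend to $(X',K')$. Put
$$
\tilde M=M-\Delta\big(\tilde H^\top,(M\tilde H)^\top\big)^\top.
$$
Then $\tilde M\tilde H=0$ and $\tilde M\to M$, so eventually $\operatorname{rank}\tilde M=m-k_l$. Define
$$
\tilde V=V(I-\tilde M\tilde M^\dagger),\qquad
\tilde U=U+(\tilde X'-U\tilde M)\tilde M^\dagger,\qquad
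\tilde K=\tilde M\tilde G.
$$
Since $\tilde X'\tilde H=0$, the rows of $\tilde X'$ lie in the row space of $\tilde M$. Hence (2) holds for the new matrices. Also $\tilde V\tilde K=0$ and $\tilde U\tilde K=\tilde X'\tilde G=0$. The pseudoinverse is continuous at constant rank, so $(\tilde V,\tilde U,\tilde K)\to(V,U,K)$. Being spread and having full rank are open conditions, which proves (ii).

By (i) and (ii), if a set is dense in $\mathcal S_l$, then the points with a step into it are dense in $\mathcal S_{l-1}$. Begin with the dense subset of $\mathcal S_n$ on which all minors of $K$ are nonzero, and work backwards. We obtain a dense set of $X\in\mathbb R^{r\times m}$, each starting a chain of steps $M_1,\dots,M_n$ that ends at such a $K$.

By (2), the chain is an elimination of $X$, and $B_j$ annihilates the last $q_j$ columns of the final $K$. The nullity of $B_j$ is at most the sum $q_j$ of the nullities of its factors. These columns therefore form a basis of its kernel, and the elimination is regular. The property is dense and semialgebraic, hence generic. ∎

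**Lemma 3.** *Let $M_1,\dots,M_n$ be a regular elimination of $X$. Let $X(t)\to X$ and $Z(t)\to Z$ in $\mathbb R^{r\times m}$ as $t\to\infty$. Suppose that, for each $j$, either $Z_j(t)=0$ for all $t$, or $\det(Z_{>j}K_j)\ne0$. Then, for all large $t$, there are $M_j(t)\in W_j+\mathcal D$ with*
$$
X_j(t)\,M_1(t)\cdots M_n(t)=t^{-(n+1-j)}Z_j(t)\qquad(1\le j\le n).
$$

*Proof.* Let $J$ be the set of $j$ with $\det(Z_{>j}K_j)\ne0$, where an empty determinant equals $1$. For $j\in J$, the rows of $B_j$ and $Z_{>j}$ together span $\mathbb R^m$.

Introduce unknowns $C_j\in\mathbb R^{k_j\times m}$ and $A_{jh}\in\mathbb R^{k_j\times k_h}$ for $j\in J$ and $h>j$. For $j\notin J$, set these matrices to zero. Given parameters $(X',Z',\varepsilon)$, define recursively
$$
\begin{aligned}
V_j'&=\Big(X_j'-\sum_{h>j}\varepsilon^{h-j}A_{jh}X_h'\Big)M_1'\cdots M_{j-1}',\\
M_j'&=M_j+\Delta\big(V_j',\ \varepsilon^{n+1-j}C_j-V_j'M_j\big).
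\end{aligned}
$$
When $\varepsilon=0$ and $X'=X$, we have $V_j'=V_j$ and $M_j'=M_j$ for all values of the unknowns. The formulas are therefore well defined and smooth near any such point. By construction,
$$
V_j'M_j'=\varepsilon^{n+1-j}C_j.\tag{3}
$$

Consider the system
$$
C_jM_{j+1}'\cdots M_n'+\sum_{h>j}A_{jh}Z_h'=Z_j'\qquad(j\in J).\tag{4}
$$
At the parameters $(X,Z,0)$, its left sides are $C_jB_j+\sum_{h>j}A_{jh}Z_h$. These form a linear map of the unknowns, which is onto by the spanning property. Hence (4) has a solution there at which the derivative in the unknowns is onto. The implicit function theorem gives a real solution for all nearby parameters.

Take $(X',Z',\varepsilon)=(X(t),Z(t),1/t)$ with $t$ large. Equation (4) then also holds for $j\notin J$, since both sides vanish. Put $\Pi=M_1'\cdots M_n'$, and suppose that $X_h'\Pi=\varepsilon^{n+1-h}Z_h'$ for all $h>j$. By (3) and (4),
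$$
X_j'\Pi=\varepsilon^{n+1-j}C_jM_{j+1}'\cdots M_n'+\sum_{h>j}\varepsilon^{h-j}A_{jh}X_h'\Pi=\varepsilon^{n+1-j}Z_j'.
$$
Downward induction on $j$ completes the proof. ∎

*Proof of Theorem 1.* Put $n=L-1$, and choose integers $0\le k_j\le\kappa(W_j)$ with sum $r$. Left multiplication of $X$ and $Y$ by a fixed invertible matrix preserves solvability and the genericity of $X$. We may thus assume that $Y$ consists of zero rows followed by nonzero rows in reduced echelon form. Each nonzero row has a pivot column, in which it equals $1$ and all other rows vanish.

Let $\Lambda_t$ be diagonal, with entry $t^{n+1-j}$ at the pivots of group $j$ and entry $t^{n+1}$ at all nonpivot columns. For large $t$, define
$$
Z_j(t)=t^{n+1-j}Y_j(W_L+\Lambda_t)^{-1}
=t^{n+1-j}Y_j\Lambda_t^{-1}(I+W_L\Lambda_t^{-1})^{-1}.
$$
Zero rows remain zero, and every other row tends to the unit vector at its pivot. Call the limit $Z$.

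By Lemma 2, a generic $X$ has a regular elimination. If $Y_j\ne0$, then the rows of $Z_{>j}$ are distinct unit vectors. Thus $\det(Z_{>j}K_j)$ is, up to sign, a maximal minor of $K_j$, and is nonzero. Lemma 3 with $X(t)=X$ gives
$$
XM_1(t)\cdots M_n(t)(W_L+\Lambda_t)=Y.
$$
For the last assertion, take $r=m$ and $Y=I$. Then $X^{-1}\in\mathcal R$ for generic $X$. ∎

### A.2 Proof of Theorem 2

*(a)* Fix $T\in\mathbb R^{m\times m}$. By Theorem 1, the first $h$ layers reach a generic matrix $X$. By Theorem 1 with $Y=T$, the remaining layers send a generic $X$ to $T$. Choose $X$ with both properties.

*(b)* Put $n=L-3$, and apply Lemmas 2 and 3 to the layers $W_3,\dots,W_{L-1}$. Let $E$ range over the finitely many $r\times m$ matrices whose rows are distinct unit vectors. Each map $W_2\mapsto EW_2$ is linear and onto. Hence, for generic $W_2$, every $EW_2$ has a regular elimination. Fix such a $W_2$.

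Given $(X,Y)$, use row operations to make $Y$ consist of zero rows followed by independent rows. Then perform Gaussian elimination on $X$ from the top, only scaling rows and subtracting multiples of earlier rows from later ones. Applied to $Y$, these operations preserve the form just obtained. Now each row $a$ of $X$ equals $1$ in a pivot column $p_a$, where all later rows vanish. Let row $a$ of $E$ be the unit vector at $p_a$.

Let $\Gamma_t$ be diagonal, with entry $t^{n+1-j}$ at the pivots of group $j$ and zero at nonpivot columns. Then
$$
X_j(t):=t^{-(n+1-j)}X_j(W_1+\Gamma_t)W_2\longrightarrow U_jE_jW_2,
$$
where $U_j$ is triangular with unit diagonal. A regular elimination of $EW_2$ is also one of this limit. Let $K_j$ be its kernel bases.

If $Y_j\ne0$, then $Y_{>j}$ has full row rank. For $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_m)$, the Cauchy–Binet formula gives
$$
\det(Y_{>j}\Theta K_j)=\sum_{|\alpha|=q_j}\det Y_{>j}[\cdot,\alpha]\,\det K_j[\alpha,\cdot]\prod_{a\in\alpha}\theta_a.
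$$
This polynomial is nonzero by regularity. Choose an invertible $\Theta$ at which all these polynomials are nonzero. Put $F=W_L+u\Theta^{-1}$. Since $uF^{-1}\to\Theta$ as $u\to\infty$, we can fix $u$ so that $\det(Y_{>j}F^{-1}K_j)\ne0$ whenever $Y_j\ne0$.

Lemma 3 with $Z(t)=YF^{-1}$ now gives
$$
X(W_1+\Gamma_t)W_2\,M_1(t)\cdots M_n(t)\,F=Y,
$$
where $M_j(t)\in W_{j+2}+\mathcal D$. ∎

### A.3 Proof of Theorem 3

*(a)* The solvable targets form a polynomial image of $\mathbb R^{Lmd}$ in $\mathbb R^{rm}$, and $Lmd<rm$.

*(b)* Use induction and the identity
$$
(AB)[\mathcal I,\mathcal I^c]=A[\mathcal I,\mathcal I]\,B[\mathcal I,\mathcal I^c]+A[\mathcal I,\mathcal I^c]\,B[\mathcal I^c,\mathcal I^c].
$$

*(c)* Let $S_N$ be the $N\times N$ cyclic shift, and let every layer equal $S=S_N\otimes I_d$. This matrix is well connected, $S^N=I$, and $S\mathcal D=\mathcal DS$.

Every real matrix $T$ has a unique expansion $T=\sum_{k=0}^{N-1}C_kS^k$ with $C_k\in\mathcal D$. Define
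$$
T(z)=\sum_{k=0}^{N-1}z^kC_kS^k+(z^N-1)I.
$$
Let $\omega=e^{2\pi i/N}$. Conjugation by a suitable matrix with diagonal blocks $\omega^jI_d$ multiplies $S$ by $\omega$ and fixes $\mathcal D$ pointwise. Therefore $\det T(z)=p_T(z^N)$, where $p_T$ is a monic real polynomial of degree $m$ that depends continuously on $T$. For the same reason, $\det(zS+D)$ is a real polynomial of degree exactly $d$ in $z^N$ for every $D\in\mathcal D$.

If $T=\prod_{l=1}^N(S+D_l)$, then expansion gives $T(z)=\prod_{l=1}^N(zS+D_l)$. Thus $p_T$ is a product of $N$ real polynomials of odd degree. It has at least $N\ge2$ real roots, counted with multiplicity.

We construct a target with at most one real root. Let $e\in\{0,1\}$ be the parity of $N$. Let $F(z)=\sum_{k=0}^NF_kz^k$ be the $d\times d$ block-diagonal matrix polynomial with $(d-1)/2$ blocks
$$
\begin{pmatrix}z^N&-1\\1&z^N\end{pmatrix}
$$
and one scalar block
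$$
z^e\big(z^2-2\cos(\tfrac{\pi}{2N})z+1\big)^{(N-e)/2}.
$$
Then $F_N=I_d$. For $T=\sum_{k=0}^NS_N^k\otimes F_k$, we have $T(z)=\sum_{k=0}^Nz^kS_N^k\otimes F_k$. Diagonalizing $S_N$ gives
$$
\det T(z)=\prod_{j=0}^{N-1}\det F(\omega^jz).
$$
The roots of $p_T$ are therefore the $N$th powers of the roots of $\det F$, so
$$
p_T(w)=w^e(w^2+1)^{(m-e)/2}.
$$
By continuity of roots, $p_{T'}$ has at most one real root for every $T'$ near $T$. No such $T'$ belongs to $\mathcal R$. ∎

### A.4 Proof of Theorem 4

Let $T_a$ and $c_a$ be the weights and biases of $g$, and let $h_a$ be the output of its $a$th hidden layer. Split the first $\bar LN$ frozen layers into $\bar L$ segments of length $N$. Put $\Lambda_t=\operatorname{diag}(t^NI_d,\dots,tI_d)$.

Apply the proof of Theorem 1 to segment $a$, with $r=m$ and $Y=I$. It gives a nonzero polynomial $\varphi_a$ with the following property. If $T$ is invertible and $\varphi_a(T^{-1})\ne0$, then for any $W$ and all large $t$, the segment reaches $T(W+\Lambda_t)^{-1}$.

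For generic target weights, each $T_a$ is invertible and $\varphi_a(T_a^{-1})\ne0$. The function $t\mapsto\varphi_a(T_a^{-1}\Lambda_t^{-1})$ is a polynomial in $1/t$ that is nonzero at $t=1$. It is therefore nonzero for all large $t$.

Put $t_0=1$, and choose $t_1,\dots,t_{\bar L}$ sufficiently large, in that order. Taking $W=0$, we can give segment $a<\bar L$ the product
$$
\Lambda_{t_{a-1}}T_a\Lambda_{t_a}^{-1}.
$$
Append layer $L$ to the last segment, with $D_L=\Lambda_{t_{\bar L}}$. Taking $W=W_L$, we can give this extended segment the product $\Lambda_{t_{\bar L-1}}T_{\bar L}$.

It remains to choose the biases, from first to last. The inputs to each layer are bounded. In all but the last layer of each segment, choose the bias so large that every ReLU acts as the identity. The segment is then affine up to its final activation. Choose its last bias so that the constant term is $c_a\Lambda_{t_a}^{-1}$ for $a<\bar L$, and $c_{\bar L}$ for $a=\bar L$.

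ReLU commutes with positive diagonal scaling. By induction, segment $a<\bar L$ outputs $h_a\Lambda_{t_a}^{-1}$, and the final segment outputs $g$. ∎

### A.5 Proof of Proposition 5

Fix a cut. Either $W[\mathcal I,\mathcal I^c]$ or its transpose has at least $d$ rows and $c\ge m/2$ columns. On a fixed subspace of $\mathbb R^c$ of dimension $h$, some $h$ coordinates determine the others. A random row therefore lies in that subspace with probability at most $2^{h-c}$, as in Odlyzko (1988). Hence the first $d$ rows are dependent with probability at most
$$
\sum_{h=0}^{d-1}2^{h-c}<2^{d-m/2}.
$$
A union bound over fewer than $2^N$ cuts completes the proof. ∎
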